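\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\allowdisplaybreaks

\begin{document}

\title{Joint Secrecy with Many Transmitters: Asymptotically Tight Sum-Rate Converses for Random-Access and Peak-Limited Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves converses to the joint secrecy rate region of Chen, Koyluoglu and Vinck for the $K$-transmitter multiple access channel. Suppose that the inputs are finite, that each channel use involves a random set of at most $k$ transmitters known to both receivers, and that two uses involving a given transmitter share another one with probability at most $\delta$. We show that the single-letter sum rate is then within $O(\delta^{1/(4k+16)})$ of the secrecy sum capacity. The constant depends only on $k$ and the input alphabet size, and no degradedness is assumed. If the outputs are finite and the legitimate receiver is less noisy, the whole region is tight in the same sense. The error term in the sum rate cannot be removed. As consequences we obtain, as $K\to\infty$, the secrecy sum capacity of slotted ALOHA with bounded load and known activity, and that of the peak-limited Gaussian fast-fading channel with bounded total received power and gains known only at the receivers. The main tool is a wringing lemma whose cost does not grow with $K$.
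\end{abstract}

\section{Introduction}
The capacity region of the multiple access channel (MAC) has a single-letter description in terms of independent inputs \cite{Ahl71,Liao}. The secrecy capacity of the wiretap channel has one in terms of an auxiliary variable \cite{Wyner,CK}. It is natural to expect the two descriptions to combine. Following earlier work such as \cite{TY1,TY2,EU}, Chen, Koyluoglu and Vinck \cite{CKV} showed that the combined region, with one independent auxiliary variable per transmitter, is achievable under joint secrecy for any number $K$ of transmitters. Two-transmitter results under strong secrecy appear in \cite{YA,WB}.

Much less is known about the converse. Tekin and Yener \cite{TY1} matched the sum rate for a degraded Gaussian channel, and Ekrem and Ulukus \cite{EU} gave outer bounds for weak eavesdroppers. For non-degraded Gaussian channels, the sharpest results we know of concern high signal-to-noise ratios \cite{XU,FW}, where transmitters gain by aligning their signals; see also \cite{BU}. The general difficulty is that the Csisz\'ar--K\"orner converse conditions on other channel outputs, and this makes the inputs dependent. The difficulty is real: Example~\ref{ex:gap} is a channel with positive secrecy capacity on which the single-letter region is $\{0\}$. The standard inner bounds for interference and broadcast channels are not tight either \cite{NXY,HLL}.

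In this paper, we show that the gain over the single-letter sum rate disappears when each transmitter shares the channel with many different partners. The block length always tends to infinity before $K$ does. Our results are the following.
\begin{itemize}
\item Consider a finite-input channel on which at most $k$ randomly chosen transmitters are heard at a time, their identities being known to both receivers. The sum rate of \cite{CKV} is optimal up to a power of the overlap $\delta$ of Definition~\ref{def:sparse} (Theorem~\ref{thm:sum}). The channel laws are otherwise arbitrary. For uniformly chosen transmitters, $\delta=O(k^2/K)$.
\item If, in addition, the outputs are finite and the legitimate receiver is less noisy, the same holds for the entire region in $\ell_1$ distance (Theorem~\ref{thm:region}).
\item The sum rate is asymptotically optimal for slotted ALOHA with bounded load and known activity (Corollary~\ref{cor:aloha}). It is also asymptotically optimal for a peak-limited Gaussian fading channel on which all transmitters are heard at once, with bounded total power and no transmitter knowledge of the gains (Theorem~\ref{thm:fading}).
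\item For every fixed finite-input channel, the sum rate is exactly optimal if the codewords pass through independent random interleavers known only to the receivers (Theorem~\ref{thm:int}).
\end{itemize}
We do not determine the capacity of an arbitrary fixed channel, nor the whole region for an arbitrary eavesdropper.

Removing dependence by revealing a few symbols is an old idea. It is called wringing in \cite{Dueck,Ahl82}, and pinning or correlation rounding in the line of work \cite{Mon,RT,CKPZ}. Brand\~ao and Harrow \cite{BH} used it on graphs of large degree. A direct application is too expensive here, since the whole channel carries $O(1)$ bits per use and a single codeword may have that much entropy. Lemma~\ref{lem:dep} overcomes this. Our second step builds the auxiliary variables from posterior samples of the codewords, the ``replicas'' of statistical physics, and wrings these as well.

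Section~\ref{sec:pre} sets up the model. Section~\ref{sec:dep} proves the conditional dependence bound, which yields the sum-rate converse in Section~\ref{sec:sum} and the converse for the region in Section~\ref{sec:region}. Section~\ref{sec:limits} treats ALOHA and fading. Auxiliary estimates are collected in the appendices.

\section{Preliminaries}\label{sec:pre}
Let $\K=\{1,\dots,K\}$ and $[n]=\{1,\dots,n\}$. For $\J\subseteq\K$ we write $V_\J=(V_i)_{i\in\J}$, $V=V_\K$, $V_{-i}=V_{\K\setminus\{i\}}$ and $R(\J)=\sum_{i\in\J}R_i$. Logarithms are to base 2.

We consider a memoryless channel $W(y,z|x_1,\dots,x_K)$, with $Y$ at the legitimate receiver and $Z$ at the eavesdropper. Except in Theorem~\ref{thm:fading}, each input alphabet has at most $d$ letters, where $d\ge2$. The output alphabets are standard Borel unless stated to be finite. Transmitter $i$ maps a uniform message $M_i$ of rate $R_i$ to a codeword $\bX_i=(X_{i,t})_{t\in[n]}$ using private randomness, so the pairs $(M_i,\bX_i)$ are independent. A rate tuple is \emph{achievable} if the average probability of error in decoding $M$ from $Y^n$ and the leakage rate $\frac1nI(M;Z^n)$ can both be made to vanish. Let $\mathcal C$ be the set of achievable tuples and $\Cs=\sup_{R\in\mathcal C}R(\K)$. Converses under this criterion also hold under strong secrecy.

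For a law $p(q)\prod_ip(v_i|q)p(x_i|v_i)$ with finite $Q$ and $V_i$, put
\begin{equation}\label{eq:f}
f(\J)=I(V_\J;Y|V_{\J^c},Q)-I(V_\J;Z|Q),\qquad
\mathcal P(f)=\{R\ge0: R(\J)\le f(\J)\ \ \forall\J\subseteq\K\}.
\end{equation}
Let $\mathcal R_1$ be the union of the sets $\mathcal P(f)$. For finite alphabets, $\mathcal R_1$ is achievable \cite[Theorem 7]{CKV}. The function $f$ is submodular \cite[Lemma 10]{CKV}. The single-letter and multi-letter sum rates are
\[
C_1=\sup\,[I(V;Y)-I(V;Z)],\qquad
\overline C=\limsup_{n\to\infty}\frac1n\sup\,[I(M;Y^n)-I(M;Z^n)].
\]
The suprema are over independent pairs $(V_i,X_i)$ and independent pairs $(M_i,\bX_i)$, respectively, with $V_i$ and $M_i$ finite.

\begin{lemma}[Edmonds \cite{Edm}]\label{lem:edm}
If $f$ is non-negative and submodular with $f(\emptyset)=0$, then for every $R\ge0$,
\[
\max\{R'(\K):R'\in\mathcal P(f),\ R'\le R\}=\min_{\J\subseteq\K}\,[f(\J)+R(\J^c)].
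\]
\end{lemma}
This is the usual formula for the polymatroid with rank function $\J\mapsto\min_{\J'\supseteq\J}f(\J')$. The next lemma follows from \cite{CKV} and Fano's inequality; see Appendix~\ref{app:ach}.

\begin{lemma}\label{lem:ach}
For every channel, $C_1\le\Cs\le\overline C$.
\end{lemma}

\begin{definition}\label{def:sparse}
A random-access channel is a channel of the form
\[
W(y,z|x)=\sum_{e\subseteq\K}w(e)\,W_e(y,z|x_e)
\]
in which the active set $E\sim w$ is part of both outputs. It is $k$-sparse, for $k\geq 1$, if $|E|\le k$. With $\pi_i=\Pr\{i\in E\}$ and $E'$ an independent copy of $E$, its overlap is
\[
\delta=\max_{i:\,\pi_i>0}\Pr\{E\cap E'\ne\{i\}\mid i\in E\cap E'\}.
\]
\end{definition}
The active set is drawn by the channel and is not known to the encoders. For instance, if $E$ is a uniform $k$-subset of $\K$, then $\delta\le(k-1)^2/(K-1)$. If $E$ is a uniform edge of a regular graph of degree $g$, then $\delta=1/g$. For a $k$-sparse channel we have $\sum_i\pi_i\le k$, and one channel use carries at most
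\[
\beta:=k\log d\ \ge1
\]
bits. The following example shows what a converse has to rule out.

\begin{example}\label{ex:gap}
The inputs are bits and $E=\{i<j\}$ is a uniform pair. A state known to both receivers selects one of three modes. With probability $\frac12$, both see $X_i\oplus X_j$. With probability $\frac14$, the receiver sees $X_i$ and the eavesdropper sees $(X_i,X_j)$. With probability $\frac14$, the receiver sees $X_j$ and the eavesdropper sees nothing. Independent pairs satisfy $I(V;X_i,X_j)=I(V;X_i)+I(V;X_j)$, so $C_1=0$ and $\mathcal R_1=\{0\}$.

Now let every transmitter send one uniform bit twice. If the two slots have different pairs, the information in them adds up, except when both reveal the bit of a common transmitter. That event is equally likely at the two receivers, so neither has an advantage. If the pairs coincide, the receivers also learn equal amounts on average, unless exactly one slot is in the first mode. In that case, which has probability $\frac12$, they learn $2$ bits and on average $\frac32$ bits, respectively. Lemma~\ref{lem:ach} for the two-slot channel gives
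\[
\Cs\ge\frac1{4K(K-1)}\ge\frac{\delta^2}8 .
\]
Thus $\Cs-C_1$ can be as large as a power of $\delta$. On the other hand, cooperating transmitters could all send one common bit and obtain $I(X;Y)-I(X;Z)=\frac14$. The Csisz\'ar--K\"orner outer bound therefore stays at or above $\frac14$ for all $K$, whereas Theorem~\ref{thm:sum} shows that $\Cs\to0$.
\end{example}

\section{Conditional dependence bound}\label{sec:dep}
In this section, $\bA=(A_{i,t})_{i\in\K,t\in[n]}$ is an array of random variables, each taking at most $2^b$ values. Its rows are $\bA_i$, and $A_{e,t}=(A_{i,t})_{i\in e}$. We measure dependence by the total correlation
\[
\TC(A_{e,t}|C)=\sum_{i\in e}H(A_{i,t}|C)-H(A_{e,t}|C)\le\sum_{i\in e}I(A_{i,t};A_{e\setminus\{i\},t}|C).
\]
A \emph{pinning} of $\bA$ consists of a random list of positions, drawn independently of everything else, and the entries of $\bA$ at those positions. An \emph{$N$-sample} of row $i$ is the pinning that draws $U$ uniformly from $\{0,\dots,N-1\}$ and then takes $U$ independent uniform positions in that row.

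\begin{lemma}\label{lem:sample}
Let $S_i$ be an $N$-sample of row $i$ whose positions are independent of $(\bA_i,B,C)$. Then
\[
\frac1n\sum_{t=1}^nI(A_{i,t};B|C,S_i)\le\frac1NI(\bA_i;B|C).
\]
\end{lemma}
\begin{IEEEproof}
Let $\zeta_u=(t_u,A_{i,t_u})$, with $t_1,\dots,t_N$ independent and uniform. The left side equals
$\frac1N\sum_{u=0}^{N-1}I(\zeta_{u+1};B|C,\zeta_1,\dots,\zeta_u)=\frac1NI(\zeta_1,\dots,\zeta_N;B|C)$.
Now apply data processing.
\end{IEEEproof}

\begin{lemma}\label{lem:dep}
Let $w$ be $k$-sparse with overlap $\delta$, and let $0<\eta\le1$. Let $P\subseteq\K$ contain each index independently with probability $\eta$. Let $S_i$ be independent $\lceil\eta n\pi_i\rceil$-samples of the rows (empty if $\pi_i=0$), and define the pinning $G=(P,\bA_P,S_1,\dots,S_K)$. Suppose that a random variable $O$ satisfies
\begin{equation}\label{eq:hyp}
I(\bA_i;\bA_{-i}|O)\le bn\pi_i,\quad\forall i\in\K.
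\end{equation}
Then
\begin{align}
\frac1n\sum_{t=1}^n\sum_ew(e)\,\TC(A_{e,t}|O,G)&\le kb\sqrt\delta\,\eta^{-(k+1)/2},\label{eq:dep}\\
I(G;\Omega|O)&\le3kb\eta n,\label{eq:cost}
\end{align}
where $\Omega=(E_t,A_{E_t,t})_{t\in[n]}$ and the sets $E_t\sim w$ are independent of each other and of $(\bA,O,G)$.
\end{lemma}
\begin{IEEEproof}
Fix $i$ with $\pi_i>0$, and put $P'=P\setminus\{i\}$. For $\J\subseteq\K\setminus\{i\}$ define $\phi(\J)=I(\bA_i;\bA_\J|O,S_{-i})$. Since $S_{-i}$ is generated from $\bA_{-i}$, \eqref{eq:hyp} gives $0\le\phi\le bn\pi_i$. For every $F\subseteq\K\setminus\{i\}$,
\begin{equation}\label{eq:incr}
\frac1n\sum_tI(A_{i,t};\bA_F|O,G)
\stackrel{(a)}{\le}\frac1n\sum_tI(A_{i,t};\bA_F|O,P',\bA_{P'},S_{-i},S_i)
\stackrel{(b)}{\le}\frac{\Ex[\phi(P'\cup F)-\phi(P')]}{\eta n\pi_i},
\end{equation}
where $(a)$ holds because the information is zero when $i\in P$, and $(b)$ is Lemma~\ref{lem:sample} followed by the chain rule.

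Now let $F$ and $F'$ be independent, each distributed as $E\setminus\{i\}$ given $i\in E$. We show that $P'\cup F$ and $P'$ have nearly the same law; a related subsampling argument is used for locally decodable codes in \cite{KT}. The likelihood ratio of the first law to the second is
$\rho(\J)=\Ex[\eta^{-|F|}\mathbf 1\{F\subseteq\J\}]$. We have $\Ex\rho(P')=1$ and
\[
\Ex\rho(P')^2=\Ex\,\eta^{|F\cup F'|-|F|-|F'|}=\Ex\,\eta^{-|F\cap F'|}\le1+\delta\eta^{1-k}.
\]
By the Cauchy--Schwarz inequality,
\[
\Ex[\phi(P'\cup F)-\phi(P')]=\Ex[\phi(P')(\rho(P')-1)]\le bn\pi_i\sqrt{\delta\eta^{1-k}}.
\]
So the average of \eqref{eq:incr} over $F$ is at most $b\sqrt\delta\,\eta^{-(k+1)/2}$. Multiplying by $\pi_i$ and summing over $i$ proves \eqref{eq:dep}.

For \eqref{eq:cost}, note that the samples contain at most $\eta n\sum_i\pi_i\le\eta nk$ entries on average. They therefore contribute at most $kb\eta n$. For a fixed value of $P$,
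\[
I(\bA_P;\Omega|O)\le I(\bA_P;\bA_{P^c}|O)+I(\bA_P;\Omega|O,\bA_{P^c})\le2\sum_{i\in P}bn\pi_i .
\]
Here the first term is at most $\sum_{i\in P}I(\bA_i;\bA_{-i}|O)$ by the chain rule. The second is at most $b$ times the expected number of entries of $\Omega$ that lie in the rows $P$. The average over $P$ is at most $2kb\eta n$.
\end{IEEEproof}

The entropy of $G$ may be of order $\eta Kn$. The point of \eqref{eq:cost} is that only $O(\eta n)$ of it is visible through the channel.

\section{Joint secrecy sum capacity}\label{sec:sum}
\begin{theorem}\label{thm:sum}
For every $K$ and every $k$-sparse random-access channel with overlap $\delta$ and input alphabets of size at most $d$,
\[
C_1\le\Cs\le\overline C\le C_1+(26\beta^2+2d^k)\,\delta^{1/(4k+16)}.
\]
\end{theorem}

We first prove a single-letterization lemma, in a form that also covers interleaving. Fix a law of $(M,\bX)$.

{\em Random ordering:} Let $\sigma_1,\dots,\sigma_K$ be uniform permutations of $[n]$, independent of $(M,\bX)$, which are either all equal or mutually independent. In slot $j$ the channel input is $(X_{i,\sigma_i(j)})_{i\in\K}$. The label $\tau_j=(\sigma_i(j))_{i\in\K}$ is included in both $Y_j$ and $Z_j$. Equal permutations merely rename the slots, so they change neither $I(M;Y^n)$ nor $I(M;Z^n)$.

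Put $O_{r,s}=(Y_1^r,Z_{n-s+1}^n)$, and call the slots $r+1,\dots,n-s$ \emph{free}. We use two facts.
\begin{itemize}
\item[(F1)] Given $O_{r,s}$, the labels of the free slots are exchangeable. They are independent of $(M,\bX)$ and of anything generated from $(M,\bX,O_{r,s})$.
\item[(F2)] Given $(\bX,\tau_j)$, the outputs of slot $j$ are independent of $M$, of the other slots, and of anything generated from these and $\bX$. Further conditioning on such variables can only decrease $I(\bX;Y_j|\tau_j)$ and $I(\bX;Z_j|\tau_j)$.
\end{itemize}

{\em Posterior samples:} Given $r,s$ and $\ell$, write $O=O_{r,s}$ and $\bX^{(0)}=\bX$. Draw $\bX^{(1)},\dots,\bX^{(\ell)}$ so that $\bX^{(0)},\dots,\bX^{(\ell)}$ are i.i.d.\ given $(M,O)$. Define
\[
A_{i,t}=(X^{(0)}_{i,t},\dots,X^{(\ell)}_{i,t}),\qquad b=(\ell+1)\log d.
\]
Let $\tau=\tau_{r+1}$, and let $A_{e,\tau}=(A_{i,\sigma_i(r+1)})_{i\in e}$ be the entries selected by this label. For a pinning $G$ of $\bA$, define its residual dependence and its cost by
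\[
D=\sum_ew(e)\,\TC(A_{e,\tau}|O,G,\tau),\qquad
\Lambda=I(G;Y_{r+1}^{n-s}|O)+I(G;Z_{r+1}^{n-s}|M,O).
\]

\begin{lemma}\label{lem:single}
Let the channel be $k$-sparse, $0<\alpha\le\frac14$, $n\ge\alpha^{-2}$ and $\ell+1=\lceil1/\alpha\rceil$. There are $r,s$ with $n-r-s>\alpha n$ such that, for every pinning $G$ of $\bA$,
\[
\Gamma:=\frac1n[I(M;Y^n)-I(M;Z^n)]\le C_1+(8\beta+2d^k)\alpha+5\beta D^{1/4}+\frac{\Lambda}{\alpha^2n}.
\]
\end{lemma}
\begin{IEEEproof}
Since $C_1\ge0$, we may assume $\Gamma>8\alpha\beta$. Put $N=\lceil\alpha n\rceil\le2\alpha n$ and $m=\lceil\alpha^2n\rceil\le2\alpha^2n$. Note that $m\le N\le n/2$.

{\em Choice of $r$ and $s$:} For $r+s<n$ define
\begin{align*}
\Delta(r,s)&=I(M;Y_{r+1}|O_{r,s})-I(M;Z_{r+1}|O_{r,s}),\\
y(r,s)&=I(\bX;Y_{r+1}|O_{r,s}),\qquad z(r,s)=I(\bX;Z_{r+1}|M,O_{r,s}).
\end{align*}
By (F1) and (F2), $y$ and $z$ take values in $[0,\beta]$, $y$ is non-increasing in $r$, and $z$ is non-increasing in $s$. By (F1), $\Delta(r,s)=I(M;O_{r+1,s})-I(M;O_{r,s+1})$. Hence, for $g\ge1$,
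\[
\sum_{r+s=n-g}\Delta(r,s)=I(M;Y_1^{n-g+1})-I(M;Z_g^n)\ge n\Gamma-g\beta .
\]
Consider the band $N<n-r-s\le2N$, which has at most $Nn$ points. On it, put
\[
\kappa(r,s)=[y(r,s)-y(r+m,s)]+[z(r,s)-z(r,s+m)].
\]
For fixed $s$, the sum of the first bracket over $r$ telescopes to at most $m\beta$. The same holds for the second bracket with $r$ fixed. The sum of $\Delta-\kappa$ over the band is therefore at least
\[
N(n\Gamma-2N\beta)-2nm\beta\ge Nn(\Gamma-8\alpha\beta)>0 .
\]
We fix a point of the band with
\begin{equation}\label{eq:point}
\Delta(r,s)-\kappa(r,s)\ge\Gamma-8\alpha\beta .
\end{equation}
From now on $Y,Z,E$ denote the outputs and the active set of slot $r+1$.

{\em Effect of the pinning:} We have
\begin{align*}
I(G;Y_{r+1}^{n-s}|O)&\ge I(G;Y_{r+1}^{r+m}|O)
=I(\bX;Y_{r+1}^{r+m}|O)-I(\bX;Y_{r+1}^{r+m}|O,G)\\
&\stackrel{(a)}{\ge}m\,y(r+m,s)-m\,I(\bX;Y|O,G)
=m\,[I(G;Y|O)-y(r,s)+y(r+m,s)],
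\end{align*}
where $(a)$ uses the chain rule, with the monotonicity of $y$ for the first term and (F1), (F2) for the second. The same computation applies to $Z$ on the last $m$ free slots, conditionally on $M$. Adding the two bounds gives $I(G;Y|O)+I(G;Z|M,O)\le\kappa(r,s)+\Lambda/m$. With \eqref{eq:point}, this yields
\begin{equation}\label{eq:mid}
\Gamma\le I(M;Y|O)-I(G;Y|O)-I(M,G;Z|O)+8\alpha\beta+\frac\Lambda{\alpha^2n}.
\end{equation}

{\em Auxiliary variables:} Let $Q=(O,G,\tau)$. Split $A_{i,\sigma_i(r+1)}$ as $(X_i,V_i)$, where $X_i$ is the actual input and $V_i$ consists of the other $\ell$ letters. By (F1), $(\tau,E)$ is independent of $(M,\bA,G)$ given $O$. Thus
\begin{align}
I(M;Y|O)&\le I(G,V_E;Y|O,\tau,E)+I(M;X_E|V_E,O,\tau,E)\nonumber\\
&\stackrel{(b)}{\le}I(G;Y|O)+I(V_E;Y|Q,E)+2d^k\alpha,\label{eq:Y}
\end{align}
where $(b)$ is Lemma~\ref{lem:laplace} in Appendix~\ref{app:est}, applied conditionally on $(O,\tau,E)$.

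For the eavesdropper, write $\bX'=(\bX^{(1)},\dots,\bX^{(\ell)})$. Let $G^{(0)}$ consist of the positions in $G$ and the letters of $\bX^{(0)}$ at those positions. Then
\begin{equation}\label{eq:Z}
I(V_E;Z|Q,E)\le I(M,G^{(0)},\bX';Z|O)\stackrel{(c)}{=}I(M,G^{(0)};Z|O)\le I(M,G;Z|O),
\end{equation}
where $(c)$ holds because $\bX'$ is independent of $(G^{(0)},Z)$ given $(M,O)$. Substituting \eqref{eq:Y} and \eqref{eq:Z} in \eqref{eq:mid}, it remains to prove that
\begin{equation}\label{eq:last}
I(V_E;Y|Q,E)-I(V_E;Z|Q,E)\le C_1+5\beta D^{1/4}.
\end{equation}

{\em Passing to independent inputs:} For each value of $Q$, replace the conditional law of $(X_i,V_i)_{i\in\K}$ by the product of its $K$ marginals. By Lemma~\ref{lem:round} and Jensen's inequality, the left side of \eqref{eq:last} changes by at most $5\beta D^{1/4}$. Under a product law, the outputs on $\{E=e\}$ depend on $V$ only through $V_e$. The left side thus becomes $I(V;Y|Q)-I(V;Z|Q)$, which is at most $C_1$.
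\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sum}]
Let the pairs $(M_i,\bX_i)$ be independent and take equal permutations. Since $\overline C\le\beta$, we may assume $\delta^{1/(4k+16)}\le\frac14$. Take any $\alpha\in(0,\frac14]$ with $\delta\le\alpha^{4k+16}$, and let $r,s$ be given by Lemma~\ref{lem:single}.

We first verify \eqref{eq:hyp}. Transmitter $i$ affects $O$ only through the slots in which it is active, so independence gives
\begin{equation}\label{eq:infl}
I(M_i,\bX_i;M_{-i},\bX_{-i},O)=I(M_i,\bX_i;O|M_{-i},\bX_{-i})\le n\pi_i\log d .
\end{equation}
Consequently,
\begin{align*}
I(M_i,\bA_i;M_{-i},\bA_{-i},O)
&=I(M_i;M_{-i},O)+I(M_i;\bA_{-i}|M_{-i},O)+I(\bA_i;M_{-i},\bA_{-i},O|M_i)\\
&\stackrel{(a)}{\le}I(M_i;M_{-i},O)+(\ell+1)\big[I(M_i;\bX_{-i}|M_{-i},O)+I(\bX_i;M_{-i},\bX_{-i},O|M_i)\big]\\
&\le(\ell+1)\,I(M_i,\bX_i;M_{-i},\bX_{-i},O)\le bn\pi_i .
\end{align*}
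In $(a)$, we bound $H(\bA_{-i}|M_{-i},O)$ and $H(\bA_i|M_i)$ by subadditivity over the $\ell+1$ samples. The subtracted entropies $H(\bA_{-i}|M,O)$ and $H(\bA_i|M,O,\bA_{-i})$ are exactly additive, because the samples are i.i.d.\ given $(M,O)$. So \eqref{eq:hyp} holds for $O$, and also for $(M,O)$ in place of $O$.

Take the pinning of Lemma~\ref{lem:dep} with $\eta=\alpha^4$, and note that $kb\le2\beta/\alpha$. The outputs of the free slots can be generated from $(O,\Omega)$. Applying \eqref{eq:cost} twice therefore gives
\[
\Lambda\le6kb\eta n\le12\beta\alpha^3n .
\]
Given $O$, the position $\tau$ is uniform on more than $\alpha n$ values and independent of $(\bA,G)$. Since total correlation is non-negative, \eqref{eq:dep} gives
\[
D\le\alpha^{-1}kb\sqrt\delta\,\eta^{-(k+1)/2}\le2\beta\sqrt\delta\,\alpha^{-2k-4}\le2\beta\alpha^4 .
\]
Lemma~\ref{lem:single} now shows that $\Gamma\le C_1+(20\beta+6\beta^2+2d^k)\alpha$ for all $n\ge\alpha^{-2}$. Taking the infimum over $\alpha$ and using Lemma~\ref{lem:ach} completes the proof.
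\end{IEEEproof}

Independent permutations model a system in which each transmitter has its own interleaver, as in \cite{Ping}. In that case no condition on $K$ or on the channel law is needed.

\begin{theorem}\label{thm:int}
Take any finite-input channel. Suppose that the codewords are permuted by independent uniform permutations, known to both receivers but not to the encoders, and that error probability and leakage are averaged over these permutations. Then the joint secrecy sum capacity equals $C_1$.
\end{theorem}
\begin{IEEEproof}
The i.i.d.\ codebooks of Appendix~\ref{app:ach} have a permutation-invariant law, so $C_1$ remains achievable. For the converse, apply Lemma~\ref{lem:single} with $k=K$ and $E=\K$. Let $G$ consist of a $\lceil\sqrt n\rceil$-sample of each row. Then $\Lambda\le2Kb\sqrt n$.

Write $t_i=\sigma_i(r+1)$ and $B_i=(A_{j,t_j})_{j\ne i}$. Given $O$, the position $t_i$ is uniform on more than $\alpha n$ values and independent of $(\bA,G,t_{-i})$. By Lemma~\ref{lem:sample} and $H(B_i)\le Kb$,
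\[
D\le\sum_i\frac1{\alpha n}\sum_tI(A_{i,t};B_i|O,t_{-i},G)\le\frac{K^2b}{\alpha\sqrt n}.
\]
Apply Fano's inequality, let $n\to\infty$, and then let $\alpha\to0$.
\end{IEEEproof}

\section{Joint secrecy capacity region}\label{sec:region}
The legitimate receiver is \emph{less noisy} if $I(U;Y)\ge I(U;Z)$ for every joint law of $(U,X_\K)$. This includes all degraded channels.

\begin{theorem}\label{thm:region}
Consider a $k$-sparse random-access channel with overlap $\delta$, finite alphabets, and a less noisy legitimate receiver. Then $\mathcal R_1\subseteq\mathcal C$, and every $R\in\mathcal C$ satisfies
\[
\inf_{R'\in\mathcal R_1}\sum_{i\in\K}|R_i-R'_i|\le18\beta^2\,\delta^{1/(k+11)}.
\]
\end{theorem}
\begin{IEEEproof}
The inclusion is \cite[Theorem 7]{CKV}. For the converse, use equal random permutations, and take $\alpha\in(0,1]$ with $\delta\le\alpha^{k+11}$. Exchanging one output at a time, as in \cite{NW}, shows that
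\begin{equation}\label{eq:ln}
I(U;Y^j|C)\ge I(U;Z^j|C)
\end{equation}
whenever $(U,C)$ is independent of the channel randomness in the first $j$ slots, given their inputs and labels.

{\em Multi-letter bound:} Let $G$ be the pinning of Lemma~\ref{lem:dep} for $\bA=\bX$, $b=\log d$ and $\eta=\alpha$. For every $\J\subseteq\K$,
\begin{align*}
nR(\J)-o(n)&\stackrel{(a)}{\le}I(M_\J;Y^n)-I(M_\J;Z^n)
\stackrel{(b)}{\le}I(\bX_\J;Y^n)-I(\bX_\J;Z^n)\\
&\stackrel{(c)}{\le}I(\bX;Y^n|\bX_{\J^c})-I(\bX;Z^n)+I(\bX;Z^n|\bX_\J)\\
&\stackrel{(d)}{\le}I(\bX;Y^n|\bX_{\J^c},G)-I(\bX_\J;Z^n|G)+6\beta\alpha n .
\end{align*}
Here $(a)$ follows from Fano's inequality and secrecy. Step $(b)$ is \eqref{eq:ln} with $U=\bX_\J$ and $C=M_\J$. Step $(c)$ uses the independence of the transmitters. Step $(d)$ uses $I(\bX;Z^n)\ge I(\bX;Z^n|G)$, together with \eqref{eq:cost} for $O=\bX_{\J^c}$ and for $O=\bX_\J$. For both choices the left side of \eqref{eq:hyp} is zero.

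{\em Single-letterization:} Put $Q_j=(G,Z^{j-1},\tau_j)$. By \eqref{eq:ln} with $U=Y_j$ and $C=(\bX_{\J^c},G,\tau_1,\dots,\tau_j)$,
\[
H(Y_j|\bX_{\J^c},G,Y^{j-1},\tau_j)\le H(Y_j|\bX_{\J^c},Q_j).
\]
The chain rule and (F2) then give $R(\J)\le\frac1n\sum_jf_j(\J)+6\beta\alpha+o(1)$, where
\[
f_j(\J)=\sum_ew(e)\big[I(X_{e\cap\J,\tau_j};Y_j|X_{e\setminus\J,\tau_j},Q_j,E_j=e)-I(X_{e\cap\J,\tau_j};Z_j|Q_j,E_j=e)\big].
\]
The variable $Q_j$ is the same for all $\J$.

{\em Passing to independent inputs:} As in \eqref{eq:infl}, condition \eqref{eq:hyp} holds for $O=Z^{j-1}$. When $n-j+1\ge\alpha n$, \eqref{eq:dep} therefore gives
\[
\sum_ew(e)\,\TC(X_{e,\tau_j}|Q_j)\le\alpha^{-1}\beta\sqrt\delta\,\alpha^{-(k+1)/2}\le\beta\alpha^4 .
\]
Replace the law of the inputs given $Q_j$ by the product of its marginals. For these $j$, Lemma~\ref{lem:round} and Jensen's inequality show that each $f_j(\J)$ changes by at most $5\beta^2\alpha$. For the remaining values of $j$, fewer than $\alpha n$ in number, it changes by at most $2\beta$.

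After the replacement, $\frac1n\sum_jf_j$ is the function $f$ of \eqref{eq:f} with $V_i=X_i$ and $Q=(j,Q_j)$, where $j$ is uniform on $[n]$. Hence
\[
R(\J)\le f(\J)+18\beta^2\alpha+o(1),\quad\forall\J\subseteq\K .
\]
This $f$ is submodular. It is non-negative because $I(X_\J;Y|X_{\J^c},Q)\ge I(X_\J;Y|Q)\ge I(X_\J;Z|Q)$. Lemma~\ref{lem:edm} provides $R'\in\mathcal P(f)$ with $R'\le R$ and $R'(\K)\ge R(\K)-18\beta^2\alpha-o(1)$. Let $n\to\infty$ and take the infimum over $\alpha$.
\end{IEEEproof}

Submodularity is what allows the error to be paid once in total, rather than once per transmitter.

\section{Slotted ALOHA and fading channels}\label{sec:limits}
We now remove the bound on the number of simultaneously active transmitters in two models.

\begin{corollary}\label{cor:aloha}
Fix $\lambda$ and $d$. Consider random-access channels in which the transmitters are active independently and $\sum_i\pi_i\le\lambda$. Then $\overline C-C_1\to0$, and hence $\Cs-C_1\to0$, as $\pi_{\max}=\max_i\pi_i\to0$. The convergence is uniform in $K$ and in the laws $W_e$.
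\end{corollary}
\begin{IEEEproof}
Fix an integer $k\ge2\lambda$. Whenever $|E|>k$, erase both outputs and declare the active set empty. For any inputs and block length, this changes the information per use at each receiver by at most
\[
\Ex[|E|\mathbf 1\{|E|>k\}]\log d\le\frac{\lambda^2+\lambda}k\log d .
\]
The new channel is $k$-sparse. By Markov's inequality, transmitter $i$ is active in it with probability at least $\pi_i/2$. Its overlap is thus at most $4\sum_j\pi_j^2\le4\lambda\pi_{\max}$. Apply Theorem~\ref{thm:sum}, let $\pi_{\max}\to0$, and then let $k\to\infty$.
\end{IEEEproof}

\begin{example}
Each binary input is heard by the receiver with probability $\lambda/K$ and by the eavesdropper with probability $\mu/K$, all independently. Both know the two sets, and each obtains the modulo-2 sum of the inputs it hears. We claim that
\begin{equation}\label{eq:xor}
\lim_{K\to\infty}\Cs=\max_{0\le u\le v\le1}[\psi(v)-\psi(u)],\qquad\psi(v)=e^{-\mu v}-e^{-\lambda v}.
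\end{equation}
A bit with bias $\theta=\Ex(-1)^X$ has entropy $\sum_{m\ge1}c_m(1-\theta^{2m})$, where the weights $c_m=1/(2m(2m-1)\ln2)$ sum to one. Let $\theta_i$ be the bias of $X_i$ given $V_i$. Let $u_m$ and $v_m$ be the averages over $i$ of $1-\Ex\theta_i^{2m}$ and $1-(\Ex\theta_i)^{2m}$. Jensen's inequality gives $u_m\le v_m$. Since biases of independent bits multiply,
\[
I(V;Y)-I(V;Z)=\sum_mc_m[\psi(v_m)-\psi(u_m)]+O(1/K).
\]
Any pair $u\le v$ is realized for all $m$ at once, up to $O(1/K)$. Indeed, let a fraction $u$ of the transmitters send uniform noise, a fraction $v-u$ use a uniform $V_i=X_i$, and the rest send zero. Corollary~\ref{cor:aloha} now gives \eqref{eq:xor}. For $\mu=2\lambda$, the limit is $0$ if $\lambda\le\ln2$ and $(\frac12-e^{-\lambda})^2$ otherwise.
\end{example}

Next, consider the real fading channel
\begin{equation}\label{eq:fad}
Y=\sum_{i\in\K}\sqrt{a_i/K}\,H_iX_i+\xi,\qquad
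Z=\sum_{i\in\K}\sqrt{a'_i/K}\,H'_iX_i+\xi',\qquad|X_i|\le1 .
\end{equation}
The variables $H_i,H'_i,\xi,\xi'$ are independent standard Gaussians, drawn afresh in every slot. Each receiver also observes its own fading gains. The transmitters do not.

\begin{theorem}\label{thm:fading}
Fix $a_{\max}<\infty$, and write $\langle a,v\rangle=\frac1K\sum_ia_iv_i$. For the channel \eqref{eq:fad}, as $K\to\infty$,
\[
\Cs=\max_{0\le u_i\le v_i\le1}\left[\frac12\log\frac{1+\langle a,v\rangle}{1+\langle a,u\rangle}-\frac12\log\frac{1+\langle a',v\rangle}{1+\langle a',u\rangle}\right]+o(1),
\]
uniformly over $a_i,a'_i\in[0,a_{\max}]$.
\end{theorem}
The expression has the form of the cooperative jamming rate of Tekin and Yener \cite{TY2}, with jamming power $u_i$ and message power $v_i-u_i$. No ordering between $a_i$ and $a'_i$ is assumed.

\begin{IEEEproof}
Implied constants depend only on $a_{\max}$.

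{\em Reduction to ALOHA:} We use Lindeberg's exchange method, as Korada and Montanari \cite{KM} did to compare sparse and dense spreading. Fix $\lambda\le K$. Let each transmitter be active independently with probability $\lambda/K$, and tell both receivers the active set. Replace the coefficient $\sqrt{a_i/K}H_i$ by $\sqrt{a_i/\lambda}\,H_i\mathbf 1\{i\in E\}$. The two coefficients have mean zero, equal variances, and third absolute moments $O(1/(K\sqrt\lambda))$.

Take any law of $(M,\bX)$, and fix all coefficients except that of $X_{i,t}$. With $Y_{-t}$ denoting the other outputs,
\begin{equation}\label{eq:slot}
I(M;Y^n)=I(M;Y_{-t})+h(Y_t|Y_{-t})-h(Y_t|M,Y_{-t}).
\end{equation}
The first term does not depend on the remaining coefficient. The other two have bounded third derivatives in it, by Lemma~\ref{lem:gauss}. Taylor's formula shows that the $nK$ exchanges together change $I(M;Y^n)$ by $O(n/\sqrt\lambda)$.

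Next round the inputs to $d$ equally spaced points of $[-1,1]$, one slot at a time. The coefficients are independent and centered, so the signal in a slot changes by $O(1/d)$ in $L^2$. By \eqref{eq:slot} and the first bound of Lemma~\ref{lem:gauss}, the total change is $O(n/d)$. The same estimates hold for $Z^n$, and they include the case $n=1$.

Thus $\overline C$ and $C_1$ are both within $O(\lambda^{-1/2}+d^{-1})$ of their values for a channel covered by Corollary~\ref{cor:aloha}. Letting $K\to\infty$ and then $\lambda,d\to\infty$ gives $\overline C-C_1\to0$.

{\em Evaluation of $C_1$:} For independent pairs $(V_i,X_i)$, put $v_i=\mathrm{Var}\,X_i$ and $u_i=\Ex\,\mathrm{Var}(X_i|V_i)$. Given $(V,H)$, the signal is a sum of independent terms of size $O(\max_i|H_i|/\sqrt K)$. Its conditional variance is $\frac1K\sum_ia_iH_i^2\mathrm{Var}(X_i|V_i)$, which has mean $\langle a,u\rangle$ and variance $O(1/K)$.

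Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance. So, by the central limit theorem, the expected distance between the centered conditional law of the signal and $\mathcal N(0,\langle a,u\rangle)$ tends to zero along any sequence of input laws and gains. The first bound of Lemma~\ref{lem:gauss}, applied to an optimal coupling, gives
\[
h(Y|V,H)=\tfrac12\log\big(2\pi e(1+\langle a,u\rangle)\big)+o(1)
\]
uniformly. The same argument evaluates $h(Y|H)$, $h(Z|V,H')$ and $h(Z|H')$.

Finally, the possible pairs $(u_i,v_i)$ are exactly those with $0\le u_i\le v_i\le1$. To realize one, take $X_i\in\{\pm1\}$ with variance $v_i$, and let $V_i$ be $X_i$ erased with probability $u_i/v_i$ (any probability if $v_i=0$). Lemma~\ref{lem:ach} completes the proof.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}
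Fano's inequality and secrecy give $nR(\K)\le I(M;Y^n)-I(M;Z^n)+o(n)$. Hence $\Cs\le\overline C$.

For the lower bound, take independent pairs $(V_i,X_i)$ and a constant $Q$. Let $\mathcal S$ be the set of indices with non-constant $V_i$. Suppose that $f(\J)\le0$ for some non-empty $\J\subseteq\mathcal S$. Then
\[
I(V_{\J^c};Y|V_\J)-I(V_{\J^c};Z|V_\J)\ge I(V_{\J^c};Y)-I(V_{\J^c};Z|V_\J)=f(\K)-f(\J)\ge f(\K).
\]
Fixing $V_\J$ at its best value therefore shrinks $\mathcal S$ without decreasing $f(\K)$. So we may assume $f(\J)>0$ for all non-empty $\J\subseteq\mathcal S$, and regard the other transmitters as part of the channel. By Lemma~\ref{lem:edm}, there are rates on $\mathcal S$ that satisfy all constraints strictly and whose sum is arbitrarily close to $f(\mathcal S)=f(\K)$. For finite outputs, the proof of \cite[Theorem 7]{CKV} achieves these rates on average over i.i.d.\ codebooks.

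For general outputs, apply this to finite quantizations $\hat Y,\hat Z$, fine enough to preserve the strict inequalities. Averaged over the codebook, the transmitted sequence $V^n$ is i.i.d. Giving the eavesdropper $Z^n$ in place of $\hat Z^n$ thus adds at most
\[
I(V^n;Z^n|\hat Z^n)=n[I(V;Z)-I(V;\hat Z)]
\]
to the average leakage. The bracket tends to zero as the quantization is refined, so a diagonal sequence of codes achieves the same rates. Only the finiteness of the $V_i$ is used, so the lemma also applies to \eqref{eq:fad}.

\section{Three estimates}\label{app:est}
\begin{lemma}\label{lem:round}
Let $|e|\le k$, let $A_e=(A_i)_{i\in e}$ be finite, and let the input $X_i$ of $W_e$ be a function of $A_i$. Let $B$ and $B'$ be functions of $A_e$. Replacing the law of $A_e$ by the product of its marginals changes $I(B;Y|B')-I(B;Z)$ by at most $5\beta\,\TC(A_e)^{1/4}$.
\end{lemma}
\begin{IEEEproof}
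Let $\epsilon$ be the total variation distance between the two laws. Pinsker's inequality gives $\sqrt\epsilon\le(\frac{\ln2}2\TC(A_e))^{1/4}\le0.77\,\TC(A_e)^{1/4}$. Write the laws as $(1-\epsilon)P_0+\epsilon P_1$ and $(1-\epsilon)P_0+\epsilon P_2$, and let $T$ indicate the component.

For either mixture, conditioning on $T$ decreases a conditional entropy by an amount between $0$ and $H(T)\le2\sqrt\epsilon$. Now
\[
I(B;Y|B')-I(B;Z)=H(B|B')-H(B|B',Y)-H(B)+H(B|Z).
\]
The decrease in $H(B)-H(B|Z)$ is $I(B;T)-I(B;T|Z)$, and the decrease in the other pair is $I(B;T|B')-I(B;T|B',Y)$. We bound these more sharply using the total information about $T$. For the mixture in which the $A_i$ are dependent as well as for the product mixture, each of the two decreases lies in $[-H(T),H(T)]$. The quantity of interest therefore differs from its value conditioned on $T$ by at most $2H(T)$ under each law. The two conditioned values differ by at most $2\epsilon\beta$, since each mutual information lies in $[0,\beta]$. The total change is thus at most
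\[
\min\{2\beta,\ 2\epsilon\beta+4H(T)\}.
\]
If $\epsilon\ge0.1$, then $2\beta\le6.4\beta\sqrt\epsilon$. If $\epsilon<0.1$, we use $H(T)\le\epsilon\log(e/\epsilon)$. The function $2\sqrt\epsilon+4\sqrt\epsilon\log(e/\epsilon)$ is increasing on $(0,0.1]$ and is below $6.4$ at $\epsilon=0.08$, which settles $\epsilon\le0.08$. For $0.08\le\epsilon<0.1$, the tangent to the binary entropy at $0.1$ gives $H(T)\le0.153+3.17\epsilon$. If also $\epsilon\le0.09$, this yields $2\epsilon+4H(T)\le6.45\sqrt\epsilon$. In the remaining range $0.09<\epsilon<0.1$, we have $\min\{2,\,0.612+14.68\epsilon\}\le6.51\sqrt\epsilon$, the worst case being where the two terms are equal. Since $\beta\ge1$, the change is at most $6.51\beta\sqrt\epsilon$ in all cases. Finally, $6.51\,(\frac{\ln2}2)^{1/4}<5$.
\end{IEEEproof}

\begin{lemma}\label{lem:laplace}
If $U_0,\dots,U_\ell$ are i.i.d.\ given $M$ and take at most $c$ values, then $I(M;U_0|U_1,\dots,U_\ell)\le2c/(\ell+1)$.
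\end{lemma}
\begin{IEEEproof}
Let $\nu$ be the law of $U_0$ given $M$. Let $\hat\nu(u)=(1+n_u)/(\ell+c)$ be Laplace's estimate, where $n_u$ counts the occurrences of $u$ in $U_1,\dots,U_\ell$. Since $n_u$ is binomial given $M$, we have $\Ex[1/(1+n_u)\,|\,M]\le1/((\ell+1)\nu(u))$. By Jensen's inequality, the mutual information is at most
\[
\Ex\sum_u\nu(u)\log\frac{\nu(u)}{\hat\nu(u)}\le\log\Ex\sum_u\frac{\nu(u)^2}{\hat\nu(u)}\le\log\frac{\ell+c}{\ell+1}\le\frac{2c}{\ell+1}.
\]
\end{IEEEproof}

The first bound below is a form of the Wasserstein continuity of entropy; compare \cite{PW}.

\begin{lemma}\label{lem:gauss}
Let $(U,B)$ be sub-Gaussian and independent of $\xi\sim\mathcal N(0,1)$, and let $\Phi(\theta)=h(U+\theta B+\xi)$ in nats. Then $|\Phi'|\le(\Ex B^2)^{1/2}$. If $|B|\le1$, then $|\Phi'''|\le8$.
\end{lemma}
\begin{IEEEproof}
Let $p$ be the density of $S=U+\theta B+\xi$. Put $\hat\xi=\Ex[\xi|S]$ and $g_j=\Ex[B^j\mathrm{He}_j(\xi)|S]$, where $\mathrm{He}_j$ are the Hermite polynomials. Then $\partial_sp=-\hat\xi p$ and
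\[
\partial_\theta^jp=g_jp=-\partial_s\big(p\,\Ex[B^j\mathrm{He}_{j-1}(\xi)|S=s]\big).
\]
We differentiate $-\int p\ln p$ and integrate by parts. Both operations are justified because the derivatives of $p$ have Gaussian tails and $|\ln p|$ grows at most quadratically. This gives
\[
\Phi'=\Ex[B\hat\xi],\qquad\Phi'''=\Ex[B^3(\xi^2-1)\hat\xi]-3\Ex[g_1g_2]+\Ex[g_1^3].
\]
The first bound follows from $\Ex\hat\xi^2\le1$. If $|B|\le1$, then $|\Phi'''|\le\sqrt2+3\sqrt2+\Ex|\xi|^3<8$.
\end{IEEEproof}

\end{document}
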